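# The Price of Anonymity in Multi-User Bandits with Shared Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anonymous bandits, a learner assigns $N$ users to $K$ arms for $T$ rounds and sees only the total rewards of groups of at least $C$ users who share an arm. We determine what this constraint costs when the users' rewards follow a common model. Suppose that rewards are linear in $d\le N$ features and that each arm is optimal for at least $2C$ users. At long horizons the minimax regret is, up to universal constants,
$$\sqrt{\kappa\, dNT\min\{d,\log K\}},\qquad \kappa=\min\Big\{C,\ 1+\frac{d}{\log(N/C)}\Big\},$$
and a polynomial-time algorithm attains it. Anonymity therefore costs a factor $\Theta(\kappa)$ in data. We also find the minimax rate without the assumption on optimal arms. For arbitrary finite reward classes, the worst-case price is $C$, up to a logarithmic factor.

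## 1 Introduction

A recommendation or advertising system collects feedback centrally because one user's responses help it serve other users. The same collection exposes each user's decisions. A common compromise is to release only aggregates, such as the number of clicks an ad received from a large enough group.

Esfandiari, Mirrokni and Schneider [1] formalized this compromise as *anonymous bandits*. Their learner may record only the total reward of a group of at least $C$ users on the same arm. The users in their model are unrelated, and they prove a lower bound of $\Omega(\sqrt{CKT})$ on the regret per user. A user who learns alone and reports nothing has regret $O(\sqrt{KT})$. An anonymous central learner can thus outperform private local learning only if the users share some structure. We ask what anonymity costs in that case.

Shared structure makes the choice of groups matter. Suppose each user has public features. The total reward of $C$ users with identical features reveals their common mean as well as their $C$ separate rewards do. The total for $C$ users with orthogonal features is worth about one reward. The learner should therefore group users whose features point in similar directions, and the question is how well this can be done in an arbitrary population.

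### 1.1 Our results

Let the mean rewards be linear in $d$ known features, and let each arm be optimal for at least $U$ users. Write
$$\kappa=\min\Big\{C,\,1+\frac d{\log (N/C)}\Big\},\qquad \ell=\min\{d,\log K\},\qquad \Gamma=C^2K^2\min\{d,C\}\min\{d,CK\}.$$
We give three algorithms.

- If $U\ge 2C$, Algorithm 1 runs in polynomial time and has regret $O(\sqrt{\kappa\ell dNT}+dN\log T)$ (Theorem 1).
- With no assumption on $U$, Algorithm 2 has regret $O(\Gamma^{1/3}T^{2/3})$ for large $T$, independently of $N$ (Theorem 2).
- For any finite reward class $\mathcal F$ and $U\ge4C$, Algorithm 3 has regret $O(\sqrt{CKNT\log|\mathcal F|}+N\log|\mathcal F|)$, even if an adversary supplies new users in every round (Theorem 3).

Theorems 4–6 match the first two leading terms up to universal constants, and the third up to $\sqrt{\log(KN)}$. In particular, Theorems 1 and 4 give our main result.

**Corollary 1.** *Let $2C\le U\le N/(2K)$, $2\le d\le N$ and $T\ge dN\log^2T$. The minimax regret over all $d$-dimensional linear instances is $\Theta(\sqrt{\kappa\ell dNT})$.*

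The case $C=1$ is learning without anonymity. So anonymity multiplies the minimax regret by $\Theta(\sqrt\kappa)$. The price $\kappa$ grows linearly in $C$ until $C\approx d/\log(N/C)$, and it is $O(d)$ however large the groups become. It is bounded exactly when $C=O(1)$ or $N\ge Ce^{\Omega(d)}$. These are worst-case statements over the features, and particular populations can be easier.

The main technical step is a geometric inequality (Lemma 3). It shows that an assignment whose value is uncertain can always be grouped anonymously in a way that is proportionately informative.

### 1.2 Related work

The closest work is [1]. For unrelated users and $U>C$, it proves regret $\tilde O(NC\sqrt{\alpha KT})$ with $\alpha=\lceil K(C+1)/U\rceil$. Without clustering it proves $\tilde O(NC^{2/3}K^{1/3}T^{2/3})$. It also asks whether linear-bandit methods over a polytope of anonymous assignments can do better. Algorithm 1 is such a method. Unrelated users are the case $d=NK$, where its leading term is $O(N\sqrt{CKT\log K})$.

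Running a linear bandit algorithm [2, 3] on the total reward gives $\tilde O(d\sqrt{NT})$. Corollary 1 shows that this is near-optimal only when $\kappa\ell$ is close to $d$. Without anonymity, the rate $\sqrt{d\log K}$ per root sample is familiar up to logarithms [4]. Work on clustered contexts [5] and on contextual semi-bandits [6] observes individual rewards.

The choice of groups has been studied in offline learning from aggregate labels [7, 8]. Boedihardjo, Strohmer and Vershynin [9] bound the covariance lost by grouping. The ratio $d/\log(N/C)$ parallels the factor $d/b$ in estimation from $b$-bit messages [10]. We know of no earlier minimax rate for anonymous bandits with features.

Several of our tools are borrowed. Designs based on Gaussian widths appear in [11], and our perturbations resemble linear Thompson sampling [12]. Comparing true and estimated gaps across batches follows [13, 14]. Algorithm 3 adapts the log-barrier reduction to regression [15, 16]. Subtracting the totals of nested groups is the idea behind the feedback procedure of [1].

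## 2 Model and preliminaries

**Notation.** Logarithms are natural, and $O(\cdot)$ hides universal constants only. We assume $K,T\ge2$ and $N\ge 2CK$. A centered random vector $X$ is $1$-subgaussian if $\mathbb Ee^{\langle a,X\rangle}\le e^{\|a\|^2/2}$ for all $a$. For an array $(z_{ij})$, an assignment $\sigma:[N]\to[K]$ and $S\subseteq[N]$, write $z_S=\sum_{i\in S}z_{i\sigma(i)}$ and $z_\sigma=z_{[N]}$. Running times count arithmetic operations. All proofs are in Appendix A.

### 2.1 Anonymous bandits with features

In each round the learner picks an *action* $a=(\sigma,\mathcal G)$. Here $\sigma$ is an assignment, and the *grouping* $\mathcal G$ is a family of disjoint sets, each consisting of at least $C$ users on one arm. Users may be left ungrouped.

User $i$ on arm $j$ receives $\mu_{ij}\in[0,1]$ plus independent centered $1$-subgaussian noise. The learner observes only the total $Y_G$ of each $G\in\mathcal G$. Its regret is
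$$T\sum_i\max_j\mu_{ij}-\mathbb E\sum_{t\le T}\mu_{\sigma_t}.$$
The *user-cluster assumption* with parameter $U$ says that some optimal assignment $\sigma^*$ places at least $U$ users on every arm.

Up to this point the model is that of [1]. In a *linear instance* we also have $\mu_{ij}=\langle\phi_{ij},\theta\rangle$, with $\phi_{ij}\in\mathbb R^d$ known and $\theta$ unknown. Define
$$\mathcal I(a)=\sum_{G\in\mathcal G}\frac{\phi_G\phi_G^\top}{|G|},\qquad \Lambda=\sum_{i,j}\phi_{ij}\phi_{ij}^\top .$$
Cauchy–Schwarz gives $\mathcal I(a)\preceq\Lambda$. For upper bounds we restrict to the span of the features, so that $\Lambda\succ0$.

Let $\Sigma$ be the set of assignments with at least $2C$ users on every arm. Linear optimization over $\Sigma$ is a minimum-cost flow problem.

### 2.2 Designs and subgaussian vectors

We use two published results.

- **Sparsification** [17]. Given positive semidefinite $n\times n$ matrices $B_r$ with sum $B$, one can find in polynomial time weights $w_r\ge0$, only $O(n)$ of them nonzero, such that $B\preceq\sum_r w_rB_r\preceq2B$.
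- **Kiefer–Wolfowitz** [18, Theorem 21.1]. A finite set spanning $\mathbb R^r$ carries a distribution on at most $r(r+1)/2$ points whose second-moment matrix $M$ satisfies $x^\top M^{-1}x\le r$ on the whole set.

We also need three standard facts.

**Lemma 1.**

*(a) Let $\eta$ have independent centered $1$-subgaussian coordinates, and let $g$ be standard Gaussian. Then $\mathbb Eh(\eta)\le\mathbb Eh(5g)$ for every convex $h$.*

*(b) Let $X_\alpha\in\mathbb R^d$ be finitely many $1$-subgaussian vectors, and let $\pi_\alpha>0$ sum to at most $1$. There is a random $\Xi\ge0$ with $\mathbb E\Xi\le4d$ such that $\|X_\alpha\|^2\le\Xi+4\log(1/\pi_\alpha)$ for all $\alpha$.*

*(c) Let $w_1,\dots,w_m$ be independent uniform unit vectors in $\mathbb R^d$. Then $\sqrt d\,w_1$ is $1$-subgaussian, and for every $z$,*
$$\mathbb E\max_k\langle w_k,z\rangle_+=\Omega\Big(\|z\|\sqrt{\min\{1,\log(2m)/d\}}\Big).$$

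## 3 Anonymous Bandits with Shared Structure

### 3.1 Eliciting feedback from small groups

Fix vectors $z_{ij}\in\mathbb R^d$, and define the *value* of a grouping as
$$\operatorname{val}(\mathcal G)=\sum_{G\in\mathcal G}\frac{\|z_G\|^2}{|G|}.$$
If $z_{ij}=W^{-1/2}\phi_{ij}$, this equals $\operatorname{tr}(W^{-1}\mathcal I(a))$, the information that the action adds relative to $W$.

A *cell family* is a family of disjoint sets of users, each on one arm, with no condition on their sizes. The next lemma lets us use small cells at the cost of treating them as having size $C$. It rests on the fact that, in a block of at least $2C$ users, every subset or its complement is a legal group.

**Lemma 2.** *Given $\sigma\in\Sigma$ and a cell family $\mathcal S$, a randomized polynomial-time procedure returns a grouping with*
$$\mathbb E\operatorname{val}(\mathcal G)\ge\frac1{81}\sum_{S\in\mathcal S}\frac{\|z_S\|^2}{\max\{|S|,C\}}.$$

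### 3.2 Anonymous groupings of vectors

The two terms in $\kappa$ come from two kinds of cells. Singletons retain a $1/C$ share of the information. Sorting users by the nearest of $(N/C)^{1/4}$ random directions retains a share of order $\min\{1,\log(N/C)/d\}$. The procedure Group tries families of both kinds and keeps the best result.

**Lemma 3.** *Fix $(z_{ij})$, let $g\sim\mathcal N(0,\mathrm{Id}_d)$, and let $\sigma\in\Sigma$ depend arbitrarily on $g$. A randomized polynomial-time procedure $\mathrm{Group}(z,g,\sigma)$ returns a grouping for $\sigma$ such that*
$$\mathbb E|\langle z_\sigma,g\rangle|=O\Big(\sqrt{\kappa\ell N\cdot\mathbb E\operatorname{val}(\mathcal G)}\Big).$$

The lemma makes no assumption on the lengths or directions of the vectors.

### 3.3 An algorithm for anonymous linear bandits

For an estimate $\hat\theta$, define the estimated gap
$$\hat\Delta(\sigma)=\max_{\sigma'\in\Sigma}\langle\phi_{\sigma'}-\phi_\sigma,\hat\theta\rangle.$$
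Each batch plays assignments with small estimated gaps. It measures every assignment with an accuracy that may degrade with that assignment's gap. The subroutine Design, described in Section 3.4, chooses the batch.

> **Algorithm 1.** Set $\hat\theta_0=0$. For $b=0,\dots,\lfloor\log_2T\rfloor$, stopping after round $T$:
>
> 1. Call $\mathrm{Design}(\hat\theta_b,2^b)$. It returns actions $a_r=(\sigma_r,\mathcal G_r)$, weights $y_r>0$ and a number $\beta>0$.
> 2. Play each $a_r$ for $\lceil y_r\rceil$ rounds.
> 3. Set $V=\beta\Lambda+\sum_r\lceil y_r\rceil\mathcal I(a_r)$ and $\hat\theta_{b+1}=V^{-1}\sum_G\phi_GY_G/|G|$, summing over this batch's observations.

**Theorem 1.** *On linear instances with $U\ge2C$, Algorithm 1 runs in time $\operatorname{poly}(N,d,T)$ and has regret $O(\sqrt{\kappa\ell dNT}+dN\log T)$.*

### 3.4 Constructing anonymous designs

Design repeatedly draws a plausible estimation error, finds the assignment most affected by it, and groups that assignment. The whole process is simulated and uses no rewards. Stopping it at a random scale cancels the logarithm in the usual determinant argument.

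> **Design$(\hat\theta,D)$.** Set $L=NKT$ and $V_1=\Lambda$. For $s=1,\dots,L^2$:
>
> 1. Set $W_s=(D/s)V_s$ and $z_{ij}=W_s^{-1/2}\phi_{ij}$. Draw a fresh standard Gaussian $g$.
> 2. Let $\sigma_s$ maximize $10|\langle z_\sigma,g\rangle|-\hat\Delta(\sigma)/8$ over $\Sigma$, using one flow computation for each sign.
> 3. Set $a_s=(\sigma_s,\mathrm{Group}(z,g,\sigma_s))$ and $V_{s+1}=V_s+\mathcal I(a_s)$.
>
> Independently draw $\tau\in\{L+1,\dots,L^2\}$ with probability proportional to $1/\tau$, and set $\beta=D/\tau$. Sparsify the matrices $\operatorname{diag}(\mathcal I(a_r),\hat\Delta(\sigma_r),1)$, $r<\tau$, obtaining weights $w_r$. Return $\beta$ and the actions with $y_r=\beta w_r>0$.

**Lemma 4.** *Let $D\le T$ and $\varepsilon=\sqrt{\kappa\ell dN/D}$. Design returns $O(d)$ actions, with $D-1<\sum_ry_r\le2D$ and $\mathbb E\sum_ry_r\hat\Delta(\sigma_r)=O(D\varepsilon)$. The estimate $\hat\theta'$ computed from the batch satisfies*
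$$\mathbb E\max_{\sigma\in\Sigma}\Big\{|\langle\phi_\sigma,\hat\theta'-\theta\rangle|-\hat\Delta(\sigma)/8\Big\}=O(\varepsilon).$$

### 3.5 Settings without user-clustering

An unpopular arm can be observed only by adding users who dislike it. However, at most $2CK$ plausible user/arm pairs involve such arms. The expensive exploration can be confined to these pairs.

If a set $P$ of at least $2C$ users is on arm $j$, we can report $P$ in one round and $P\setminus\{i\}$ in another. The difference is an unbiased estimate of $\mu_{ij}$ with subgaussian variance proxy at most $2N$. We call it a *difference estimate*.

> **Algorithm 2.** Set $\delta=T^{-1/4}$ and $n=\lceil\Gamma^{1/3}T^{2/3}/C\rceil$.
>
> 1. Average difference estimates to learn all $\mu_{ij}$ within $\delta$, with failure probability at most $1/T$. Let $B_j$ contain the users for whom arm $j$ is empirically within $2\delta$ of the best. In steps 2 and 3, users not being measured play their empirically best arm.
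> 2. For each arm with $|B_j|\ge2C$ and each $i\in B_j$, average $\lceil T^{5/6}\rceil$ new difference estimates with $P=B_j$.
> 3. Pad every other $B_j$ to a set $P_j$ of size $2C$. Take a Kiefer–Wolfowitz design over the vectors $|G|^{-1/2}\sum_{i\in G}\phi_{ij}$, where $G\subseteq P_j$ and $|G|\ge C$. Observe each group of weight $w$ for $\lceil nw\rceil$ rounds. Estimate $\mu_{ij}$ for $i\in P_j$ by least squares on the observations $Y_G/\sqrt{|G|}$.
> 4. Commit each user $i$ to the arm with the best new estimate among those with $i\in B_j$.

**Theorem 2.** *On every linear instance, Algorithm 2 has regret $O(\Gamma^{1/3}T^{2/3})+\operatorname{poly}(N)\,T^{7/12}$.*

### 3.6 Settings without linearity

Now let an adversary present $N$ users with public contexts in each round. A user with context $x$ has mean reward $f^*(x,j)$ on arm $j$. Here $f^*$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions with $2\le|\mathcal F|<\infty$. The users may all be new, in which case each person contributes to at most one reported total.

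Within a round we view each $f$ as an $N\times K$ array. Let
$$\mathcal Q=\Big\{p\in\mathbb R_{\ge0}^{N\times K}:\ \sum_jp_{ij}=1\ \ \forall i,\quad\sum_ip_{ij}\ge4C\ \ \forall j\Big\}.$$
By total unimodularity, the vertices of $\mathcal Q$ are assignments.

> **Algorithm 3.** Set $\gamma=\sqrt{NKT/(C\log|\mathcal F|)}$. In each round:
>
> 1. Let $w(f)\propto\exp\big(-\frac14\sum_G(Y_G-f_G)^2/|G|\big)$, summing over past observations. Set $\hat f=\mathbb E_{f\sim w}f$.
> 2. Let $p$ maximize $\langle\hat f,p\rangle+\gamma^{-1}\sum_{ij}\log p_{ij}$ over $\mathcal Q$. Draw a vertex of $\mathcal Q$ with mean $p$.
> 3. Keep $2C$ uniformly chosen users on each arm. Reassign every other user $i$ independently according to $(p_{ij})_j$.
> 4. Split each arm's users into blocks with sizes in $[2C,4C)$, and give each user an independent uniform sign. With probability $1/2$, report all blocks. Otherwise report the larger sign class of each block.

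**Theorem 3.** *If the user-cluster assumption holds in every round with $U\ge4C$, Algorithm 3 has regret $O(\sqrt{CKNT\log|\mathcal F|}+N\log|\mathcal F|)$.*

### 3.7 Lower bounds

The following bounds hold for all learners, including those that adapt their groups to past rewards. The first two use random features, for which no large set of users is well aligned.

**Theorem 4.** *Let $2\le d\le N$, $U\le N/(2K)$ and $T\ge\kappa d^2/N$. Every learner has regret $\Omega(\sqrt{\kappa\ell dNT})$ on some linear instance satisfying the user-cluster assumption.*

**Theorem 5.** *Let $C,d\ge2$ and $T\ge48N^3$. Every learner has regret $\Omega(\Gamma^{1/3}T^{2/3})$ on some linear instance.*

For general classes the price does not saturate. The case $m=1$ below shows that a class of only $KN$ functions can force a price of order $C/\log(KN)$.

**Theorem 6.** *Let $1\le m\le N/2$ be an integer, $U\le N/(2K)$ and $T\ge CKm/N$. There is a fixed population and a class of at most $(KN)^m$ reward functions, all satisfying the user-cluster assumption, on which every learner has worst-case regret $\Omega(\sqrt{CKNTm})$.*

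**Open Problem 1.** Does Corollary 1 remain true, without extra logarithms, when new users are drawn in each round from an unknown distribution?

## A Omitted proofs

### A.1 Proof of Lemma 1

(a) We may replace one coordinate at a time, so consider scalars. A convex function is an affine function plus a nonnegative mixture of the functions $(\pm x-u)_+$, $u\ge0$. Both variables have mean zero, and
$$\mathbb E(\pm\eta-u)_+\le\int_u^\infty e^{-x^2/2}dx\le\sqrt{\pi/2}\,e^{-u^2/2}\le4\,\mathbb E[g\mathbf 1_{g>u}]\le\mathbb E(5g-u)_+.$$

(b) For an independent standard Gaussian $g$,
$$\mathbb Ee^{\|X_\alpha\|^2/4}=\mathbb Ee^{\langle g,X_\alpha\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$
Take $\Xi=4\log(1+\sum_\alpha\pi_\alpha e^{\|X_\alpha\|^2/4})$ and apply Jensen's inequality.

(c) Write standard Gaussian vectors as $g_k=r_kw_k$, with lengths $r_k$ independent of the directions. Since $\mathbb Er_1^{2q}\ge d^q$, the even moments of $\sqrt d\langle w_1,z\rangle$ are at most those of $\langle g_1,z\rangle$. Odd moments vanish, which proves the first claim. Next,
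$$\Omega\big(\|z\|\sqrt{\log 2m}\big)=\mathbb E\max_k\langle g_k,z\rangle_+\le\mathbb E\max_kr_k\cdot\mathbb E\max_k\langle w_k,z\rangle_+.$$
By (b), $\mathbb E\max_kr_k\le2\sqrt{d+\log m}$. ∎

### A.2 Proof of Lemma 2

We build two groupings and return the one with larger value. The first consists of the cells of size at least $C$.

For the second, treat each arm separately. Pack its cells of size less than $C$ into blocks, closing a block once it has at least $2C$ users. Add any leftover cells to the last closed block. If no block was closed, pad the leftovers to size $2C$ with other users of that arm. Every block $P$ then satisfies $2C\le|P|<5C$.

In each block $P$, let $A$ be the union of a uniformly random subfamily of the cells packed into it. The second moment is at least the variance, so
$$\mathbb E\|z_A\|^2\ge\frac14\sum_{S\text{ packed into }P}\|z_S\|^2.$$
If $|A|\ge C$, report $A$. Otherwise $P$ and $P\setminus A$ are both legal groups. Since $z_A=z_P-z_{P\setminus A}$, one of them has a sum of norm at least $\|z_A\|/2$, and we report that one.

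In both cases the block contributes at least $\|z_A\|^2/(20C)$. The second grouping therefore has expected value at least $\sum_{|S|<C}\|z_S\|^2/(80C)$. So the sum in the lemma is at most the first value plus $80$ times the expected second value. ∎

### A.3 Proof of Lemma 3

Group applies Lemma 2 to the $O(N)$ cell families described below and returns the best grouping. Let $v$ be its expected value conditional on $g$. Suppose one of these families, possibly random, has at most $n$ users in at most $M$ cells. Then Lemma 2 and Cauchy–Schwarz give
$$\mathbb E\Big[\sum_{S}\|z_S\|\ \Big|\ g\Big]\le9\sqrt{v\,(n+MC)}.\tag{1}$$

We will find a variable $\Psi$, depending on $g$ but not on $\sigma$, such that
$$|\langle z_\sigma,g\rangle|=O(\sqrt v\,\Psi),\qquad\mathbb E\Psi^2=O(\kappa\ell N).$$
The lemma then follows from Cauchy–Schwarz.

Write $z_i=z_{i\sigma(i)}$, $\rho=N/C$ and $\kappa_0=1+d/\log\rho$. Let
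$$\xi_i=\max_j\frac{|\langle z_{ij},g\rangle|}{\|z_{ij}\|},$$
with $0/0=0$. Then $\Pr(\xi_i>u)\le2Ke^{-u^2/2}$ and $\mathbb E\xi_i^2=O(\log K)$.

*One cell per arm.* By (1), $\|z_\sigma\|=O(\sqrt{vN})$. So $\Psi=\sqrt N\|g\|$ is valid, with $\mathbb E\Psi^2=Nd$.

*Singletons.* Lemma 2 gives $\sum_i\|z_i\|^2\le81Cv$. Also $|\langle z_\sigma,g\rangle|\le\sum_i\|z_i\|\xi_i$. So $\Psi^2=C\sum_i\xi_i^2$ is valid, with $\mathbb E\Psi^2=O(CN\log K)$.

If $d\le\log K$, the first choice suffices. Otherwise $\ell=\log K$, and the second suffices when $\kappa=C$. If $\kappa=\kappa_0$ and $\rho<K^4$, then $\kappa\ell\ge d/4$, so the first suffices again. It remains to obtain $\mathbb E\Psi^2=O(\kappa_0N\log K)$ when $\rho\ge K^4$.

*Random directions.* Let $m=\lceil\rho^{1/4}\rceil$, so that $mKC\le2N/\sqrt\rho$. Draw uniform unit vectors $w_1,\dots,w_m$. The sets $A_u=\{i:\xi_i>u\}$ take at most $N+1$ values. For each of them, discard the users with $\max_k\langle w_k,z_i\rangle\le0$, and divide the rest into cells by arm and maximizing index $k$. Projecting each cell's sum onto its direction gives
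$$\sum_S\|z_S\|\ge\sum_{i\in A_u}\max_k\langle w_k,z_i\rangle_+.$$
By Lemma 1(c) and (1),
$$\sum_{i\in A_u}\|z_i\|=O\Big(\sqrt{\kappa_0v\,\big(|A_u|+N/\sqrt\rho\big)}\Big).$$
Set $u_1=3\sqrt{\log\rho}$. The users outside $A_{u_1}$ contribute at most
$$\sum_i\|z_i\|\min\{\xi_i,u_1\}=\int_0^{u_1}\sum_{i\in A_u}\|z_i\|\,du=O(\sqrt v\,\Psi_1)$$
to $|\langle z_\sigma,g\rangle|$, where
$$\Psi_1=\sqrt{\kappa_0}\Big(\int_0^\infty\sqrt{|A_u|}\,du+u_1\rho^{-1/4}\sqrt N\Big).$$
By Minkowski's inequality, the integral has $L_2$ norm at most
$$\int_0^\infty\sqrt{N\min\{1,2Ke^{-u^2/2}\}}\,du=O(\sqrt{N\log K}).$$
Since $u_1\rho^{-1/4}=O(1)$, we get $\mathbb E\Psi_1^2=O(\kappa_0N\log K)$.

*The remaining users.* Divide $A_{u_1}$ into cells by arm. By (1), it contributes $O(\sqrt v\,\Psi_2)$, where $\Psi_2^2=(|A_{u_1}|+KC)\|g\|^2$. We have $\Pr(\xi_i>u_1)\le\rho^{-2}$ and $\mathbb E\|g\|^4\le3d^2$. Hence
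$$\mathbb E\Psi_2^2\le\sqrt3\,Nd/\rho+Nd\rho^{-3/4}=O(\kappa_0N).$$
Take $\Psi=\Psi_1+\Psi_2$. ∎

### A.4 Proof of Lemma 4

Define
$$h(e)=\max_{\sigma\in\Sigma}\{|\langle\phi_\sigma,e\rangle|-\hat\Delta(\sigma)/8\},\qquad F(W)=\mathbb E_g\,h(10W^{-1/2}g).$$
The function $h$ is convex and even. It is nonnegative because $\min_\sigma\hat\Delta(\sigma)=0$.

*The simulation.* Let $v_s=\operatorname{tr}(W_s^{-1}\mathcal I(a_s))$. The choice of $\sigma_s$, Lemma 3 applied conditionally on $W_s$, and Jensen's inequality give
$$q_s:=\mathbb E\big[F(W_s)+\hat\Delta(\sigma_s)/8\big]=10\,\mathbb E|\langle z_{\sigma_s},g\rangle|=O\big(\sqrt{\kappa\ell N\,\mathbb Ev_s}\big).$$
We have $\mathcal I(a_s)\preceq\Lambda\preceq V_s$, and $x\le2\log(1+x)$ on $[0,1]$. Therefore
$$D\sum_{s\le L^2}\frac{v_s}s=\sum_{s\le L^2}\operatorname{tr}(V_s^{-1}\mathcal I(a_s))\le2\log\frac{\det V_{L^2+1}}{\det V_1}\le2d\log(1+L^2).$$
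Cauchy–Schwarz with weights $1/s$ now gives $\sum_sq_s/s=O(\varepsilon\log L)$.

The normalizer $H=\sum_{L<s\le L^2}1/s$ is $\Omega(\log L)$. Hence $\mathbb EF(W_\tau)=O(\varepsilon)$, and
$$\mathbb E\,\frac1\tau\sum_{r<\tau}\hat\Delta(\sigma_r)\le\frac1H\sum_r\mathbb E\hat\Delta(\sigma_r)\sum_{s>r}\frac1{s^2}\le\frac8H\sum_r\frac{q_r}r=O(\varepsilon).$$
Note that $\beta\le1/(NK)<1$. The three diagonal blocks of the sparsification guarantee give, respectively, $V\succeq W_\tau$, the bound on $\mathbb E\sum_r y_r\hat\Delta(\sigma_r)$, and $D-\beta\le\sum_r y_r\le2D$.

*The estimate.* Condition on the design. Then
$$\hat\theta'-\theta=A\eta-x,\qquad x=\beta V^{-1}\Lambda\theta.$$
Here $A$ has one column $V^{-1}\phi_G/\sqrt{|G|}$ per observation. The coordinates $\eta_G=(Y_G-\mu_G)/\sqrt{|G|}$ are independent, centered and $1$-subgaussian.

We have $AA^\top\preceq V^{-1}$. Also $x^\top Vx\le\beta\,\theta^\top\Lambda\theta\le\beta NK\le1$, so $xx^\top\preceq V^{-1}$.

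By Jensen's inequality, the expectation of a convex function of a centered Gaussian is monotone in its covariance. Together with Lemma 1(a), this gives $\mathbb Eh(2A\eta)\le F(W_\tau)$. For a scalar standard Gaussian $\zeta$, evenness and convexity give
$$h(2x)\le h(10\,\mathbb E|\zeta|\,x)\le\mathbb Eh(10\zeta x)\le F(W_\tau).$$
Hence $\mathbb Eh(\hat\theta'-\theta)\le\frac12\mathbb Eh(2A\eta)+\frac12h(2x)\le F(W_\tau)$. Averaging over the design finishes the proof. ∎

### A.5 Proof of Theorem 1

Batch $b$ has at least $2^b$ rounds, so the batches cover the horizon. Running all of them to completion can only increase the regret.

Let $\Delta(\sigma)=\mu_{\sigma^*}-\mu_\sigma\in[0,N]$, and note that $\sigma^*\in\Sigma$. Let $\hat\Delta_b$ be the estimated gap in batch $b$, and let $Z_b$ be the maximum in Lemma 4 for that batch. Put $E_0=N$ and $E_{b+1}=4Z_b+E_b/2$. We claim that on $\Sigma$,
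$$\hat\Delta_b\le2\Delta+E_b,\qquad\Delta\le2\hat\Delta_b+E_b.\tag{2}$$

This holds for $b=0$, since $\hat\Delta_0=0$. If it holds for $b$, then
$$|\langle\phi_\sigma,\hat\theta_{b+1}-\theta\rangle|\le Z_b+\hat\Delta_b(\sigma)/8\le\big(E_{b+1}+\Delta(\sigma)\big)/4.$$
Comparing $\sigma$ with $\sigma^*$ gives $\hat\Delta_{b+1}(\sigma)\ge\frac34\Delta(\sigma)-\frac12E_{b+1}$. For every $\sigma'\in\Sigma$, we also have
$$\langle\phi_{\sigma'}-\phi_\sigma,\hat\theta_{b+1}\rangle\le\tfrac54\Delta(\sigma)-\tfrac34\Delta(\sigma')+\tfrac12E_{b+1}.$$
These two inequalities prove (2) for $b+1$.

Let $\varepsilon_b=\sqrt{\kappa\ell dN/2^b}$. Since $\mathbb EZ_b=O(\varepsilon_b)$, the recursion gives $\mathbb EE_b\le N2^{-b}+O(\varepsilon_b)$. Rounding the weights adds $O(d)$ rounds per batch. By (2) and Lemma 4, batch $b$ has regret at most
$$\mathbb E\sum_ry_r\big(2\hat\Delta_b(\sigma_r)+E_b\big)+O(dN)=O(2^b\varepsilon_b+dN).$$
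Summing over $b$ gives the bound. Each call to Design makes $(NKT)^2$ polynomial-time steps. ∎

### A.6 Proof of Theorem 2

Step 1 takes $\operatorname{poly}(N)\sqrt T\log T$ rounds, and its failure contributes at most $N$ to the regret. Suppose it succeeds. Then $i\in B_j$ whenever $j$ is optimal for $i$, and every pair with $i\in B_j$ has gap at most $4\delta$.

Let $e_{ij}$ be the error of the final estimate of $\mu_{ij}$. Each round of step 4 costs at most $\sum_j\sum_{i\in B_j}|e_{ij}|$.

Step 2 takes $\operatorname{poly}(N)T^{5/6}$ rounds, each costing at most $4N\delta$. Its estimates satisfy $\mathbb E|e_{ij}|\le\sqrt{2N}\,T^{-5/12}$. So this step and its errors together cost $\operatorname{poly}(N)T^{7/12}$.

In step 3, the features $\phi_{ij}$ with $i\in P_j$ span a space of dimension $r\le\min\{d,2CK\}$. The group vectors span the same space, because $P_j$ and $P_j\setminus\{i\}$ are both legal. The step takes at most $n+r^2$ rounds, each costing at most $2C+4N\delta$. This is within the claimed bound.

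It remains to bound the errors from step 3. Let $M$ be the design's second-moment matrix on this space, and put $z_{ij}=(nM)^{-1/2}\phi_{ij}$. Least squares gives $\mathbb E|e_{ij}|\le\|z_{ij}\|$. Every legal $G\subseteq P_j$ has $\|z_G\|^2\le2Cr/n$. Every $A\subseteq P_j$ is legal or has a legal complement in $P_j$, so
$$\|z_A\|\le\omega:=2\sqrt{2Cr/n}.$$
Taking $A$ uniformly at random shows that $\sum_{i\in P_j}\|z_{ij}\|^2\le4\omega^2$. Taking $A=\{i:\langle w,z_{ij}\rangle>0\}$ for a uniform unit vector $w$, Lemma 1(c) shows that $\sum_{i\in P_j}\|z_{ij}\|=O(\omega\sqrt r)$. Together these give
$$\sum_{i\in P_j}\|z_{ij}\|=O\big(\omega\sqrt{\min\{C,r\}}\big).$$
Over all arms and rounds, these errors cost
$$O\Big(TK\sqrt{Cr\min\{C,r\}/n}\Big)=O\Big(T\sqrt{\Gamma/(Cn)}\Big)=O(\Gamma^{1/3}T^{2/3}).\qquad∎$$

### A.7 Proof of Theorem 3

In a given round and for $f\in\mathcal F$, write
$$e=f-f^*,\qquad a(f)=\sum_{ij}p_{ij}e_{ij}^2,\qquad D(f)=\sum_{G\in\mathcal G}\frac{e_G^2}{|G|}.$$

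*Total information.* Let $\Phi=1/w(f^*)$. It starts at $|\mathcal F|$ and is always at least $1$. With $\eta_G=(Y_G-f_G^*)/\sqrt{|G|}$, a round multiplies $\Phi$ by
$$\mathbb E_{f\sim w}\exp\Big(-\frac{D(f)}4+\frac12\sum_G\frac{\eta_Ge_G}{\sqrt{|G|}}\Big).$$
Over the noise, this factor has mean at most
$$\mathbb E_{f\sim w}e^{-D(f)/8}\le1-\tfrac19\mathbb E_{f\sim w}\min\{1,D(f)\}.$$
Taking logarithms, using $\log x\le x-1$ and summing over rounds gives
$$\sum_t\mathbb E\,\mathbb E_{f\sim w}\min\{1,D(f)\}\le9\log|\mathcal F|.\tag{3}$$

*Information in one round.* Fix $f$. We show that, over the random action,
$$\mathbb E\min\{1,D(f)\}=\Omega(\min\{1,a(f)/C\}).\tag{4}$$
For any nonzero random variable $X\ge0$, Cauchy–Schwarz gives
$$\mathbb E\min\{1,X\}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}.\tag{5}$$
Let $X$ be the sum of $e_{i\sigma(i)}^2$ over the reassigned users. Each user is reassigned with probability at least $1/2$, so $a/2\le\mathbb EX\le a$. Moreover, $X$ is bounded by a sum of independent $[0,1]$ variables with total mean $a$, so $\mathbb EX^2\le a^2+a$. By (5),
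$$\mathbb E\min\{1,X/C\}\ge\tfrac1{12}\min\{1,a/C\}.$$

Now fix $\sigma$ and the blocks. Let $s_i$ be the signs, and put $Q=\sum_P(\sum_{i\in P}s_ie_{i\sigma(i)})^2$. Then $\mathbb EQ\ge X$. The fourth-moment bound for sign sums gives $\mathbb EQ^2\le3(\mathbb EQ)^2$. By (5), $\mathbb E\min\{1,Q/C\}\ge\frac14\min\{1,X/C\}$.

If $S$ is the larger sign class of a block $P$, the block's signed sum is $\pm(2e_S-e_P)$. Hence $Q\le32C(D_1+D_2)$, where $D_1$ and $D_2$ are the values of $D(f)$ under the two possible groupings. Each is chosen with probability $1/2$, which proves (4).

*Regret.* The uniform matrix lies in $\mathcal Q$, so $p$ is strictly positive. Let $q\in\mathcal Q$ be the indicator of $\sigma^*$. User $i$ plays arm $j$ with probability at most $\frac32p_{ij}$, and all gaps are nonnegative. So the round's regret is at most $\frac32\langle f^*,q-p\rangle$.

First-order optimality of $p$ gives $\langle\hat f,q-p\rangle\le\gamma^{-1}(NK-\sum_{ij} q_{ij}/p_{ij})$. Thus
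$$\langle f^*,q-p\rangle\le\frac{NK}\gamma+\mathbb E_{f\sim w}\Big[\langle e,p-q\rangle-\frac1\gamma\sum_{ij}\frac{q_{ij}}{p_{ij}}\Big].$$
The bracket is at most $2N$. It is also at most $N/\gamma+\gamma a(f)/2$, because
$$q_{ij}|e_{ij}|\le\frac{q_{ij}}{\gamma p_{ij}}+\frac\gamma4p_{ij}e_{ij}^2,\qquad p_{ij}|e_{ij}|\le\frac{p_{ij}}\gamma+\frac\gamma4p_{ij}e_{ij}^2.$$
So the bracket is at most $N/\gamma+(\gamma C+2N)\min\{1,a(f)/C\}$. By (3) and (4), the total regret is $O(NKT/\gamma+(\gamma C+N)\log|\mathcal F|)$. Substituting $\gamma$ finishes the proof. ∎

### A.8 Proof of Theorem 4

All lower bounds use Gaussian noise of variance $1$. We first derive an inequality that also serves for Theorem 5.

*A bound on the learner's gain.* Let the means be $\nu_{ij}+\varepsilon\langle x_{ij},s\rangle$. The learner knows $\nu$ and the random array $x$, while $s$ is independent and uniform on $\{\pm1\}^r$. Put
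$$M=\max_\sigma\|x_\sigma\|,\qquad J=\sum_t\sum_{G\in\mathcal G_t}\frac{\|x_G\|^2}{|G|}.$$
Condition on $x$. Let $P_s$ be the law of the full history $\mathcal H$, and let $s^k$ be $s$ with coordinate $k$ flipped. The chain rule gives
$$\mathrm{KL}(P_s\|P_{s^k})=2\varepsilon^2\,\mathbb E_{P_s}\sum_{t,G}\frac{(x_G)_k^2}{|G|}.$$
By Pinsker's inequality, independence of the coordinates of $s$, and convexity of KL,
$$\mathbb E\big[\mathbb E[s_k|\mathcal H]^2\big]\le2I(s_k;\mathcal H)\le2I(s_k;\mathcal H\mid s_{-k})\le\mathbb E_s\mathrm{KL}(P_s\|P_{s^k}).$$
Summing over $k$ gives $\mathbb E\|\mathbb E[s|\mathcal H]\|^2\le2\varepsilon^2\mathbb EJ$. Since $\sigma_t$ is determined by $\mathcal H$, we may replace $s$ by $\mathbb E[s|\mathcal H]$ in $\mathbb E\langle x_{\sigma_t},s\rangle$. Averaging over $x$ with Cauchy–Schwarz yields
$$\mathbb E\langle x_{\sigma_t},s\rangle\le\varepsilon\sqrt{2\,\mathbb EM^2\,\mathbb EJ}.\tag{6}$$

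*The instance.* Let $r=d-1$ and $\theta=(1/2,\varepsilon s)$. Reserve $\lfloor N/(2K)\rfloor$ users for each arm. They have feature $(1,0)$ on that arm and $0$ elsewhere, which ensures the user-cluster assumption. For them, $x_{ij}=0$.

At least $N/2$ users remain. Give them features $(1,x_{ij})$, where $x_{i1}=0$ and the other $x_{ij}$ are independent and uniform on the sphere of radius $\sqrt r$. By Lemma 1(c),
$$\mathbb E\sum_i\max_j\langle x_{ij},s\rangle=\Omega(N\sqrt{d\ell}).$$

*Bounding $M$.* Apply Lemma 1(b) to the vectors $x_\sigma/\sqrt N$ with weights $K^{-N}$. This gives $\mathbb EM^2\le4N(d+N\log K)$. Also $M^2\le N^2d$. Since $d\le N$, we have $\mathbb EM^2=O(N^2\ell)$.

*Bounding $J$.* Apply Lemma 1(b) to $x_G/\sqrt{|G|}$, over all arms and legal groups, with weights $\big(K2^{|G|}\binom N{|G|}\big)^{-1}$. Since $|G|\ge C$ and $K\le N/C$,
$$\|x_G\|^2/|G|\le\Xi+O(|G|\log(N/C)).$$
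A round has at most $N/C$ disjoint groups. Also $J\le NTd$ always. Therefore
$$\mathbb EJ=O\Big(NT\Big(\frac dC+\min\{d,\log(N/C)\}\Big)\Big)=O(NTd/\kappa).$$

By (6), there are universal $c_1,c_2>0$ such that the average regret is at least
$$\varepsilon NT\sqrt{d\ell}\,\Big(c_1-c_2\varepsilon\sqrt{NT/\kappa}\Big).$$
Take $\varepsilon=c\sqrt{\kappa/(NT)}$ for a small universal $c\le1/2$. The condition on $T$ gives $\varepsilon d\le1/2$, so all means lie in $[0,1]$. ∎

### A.9 Proof of Theorem 5

Let $r=\min\{d-1,CK\}$. For the arms $j\ge2$, choose disjoint sets $B_j$ of $\lfloor C/2\rfloor$ users. Together they contain $n$ users, where $CK/6\le n\le CK$. Give each of these users an independent vector $x_i$, uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$.

By Lemma 1(b),
$$\mathbb E\max_{A\subseteq B_j}\Big\|\sum_{i\in A}x_i\Big\|^2\le4C(r+C).$$
If this maximum exceeds $8C(r+C)$, replace all vectors in $B_j$ by zero. For each $j$, this happens with probability at most $1/2$.

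Every user has mean $1/2$ on arm 1. A user $i\in B_j$ has mean $1/2+\varepsilon\langle x_i,s\rangle$ on arm $j$. All other means are zero. This is a linear instance of dimension at most $d$. Let $R$ be the average regret. We use three estimates.

- By Khintchine's inequality, $\mathbb E\sum_i\langle x_i,s\rangle_+=\Omega(n\sqrt r)$.
- Lemma 1(b), applied to all subset sums before zeroing, gives $\mathbb EM^2\le4n(r+n)=O(n^2)$.
- A group on an arm $j\ge2$ contains at least $C/2$ users with mean zero, so it costs at least $C/4$. It adds at most $8(r+C)$ to $J$. Groups on arm 1 add nothing. Hence $\mathbb EJ\le32R(r+C)/C$.

By (6), for universal $c_1,c_2>0$,
$$R\ge\varepsilon nT\Big(c_1\sqrt r-c_2\varepsilon\sqrt{R(r+C)/C}\Big).$$
So either $R=\Omega(\varepsilon nT\sqrt r)$ or $R=\Omega(\min\{r,C\}/\varepsilon^2)$. Choose $\varepsilon^3=\min\{r,C\}/(nT\sqrt r)$. In both cases,
$$R=\Omega\big((n^2r\min\{r,C\}T^2)^{1/3}\big)=\Omega(\Gamma^{1/3}T^{2/3}).$$
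Finally, $(\varepsilon r)^3\le6r^{5/2}/T\le1/8$, so all means lie in $[0,1]$. ∎

### A.10 Proof of Theorem 6

Let $n$ be the largest power of two not exceeding $N/(2m)$, so that $mn\ge N/4$. Form $m$ blocks of $n$ users. Divide the other users as evenly as possible among the arms, with mean $1$ on their own arm and $0$ elsewhere. This ensures the user-cluster assumption.

Let $H$ be an $n\times n$ Hadamard matrix, and let $\varepsilon=\frac14\sqrt{CK/(nT)}\le\frac12$. Each block independently draws $(j,k,s)$ uniformly from $[K]\times[n]\times\{\pm1\}$. Its $i$th user has mean $1/2+\varepsilon sH_{ik}$ on arm $j$ and $1/2$ elsewhere. The class has at most $(2Kn)^m\le(KN)^m$ members.

Fix a block $B$ and the parameters of the other blocks. Let $P_0$ be the law of the history when all means in $B$ equal $1/2$. Orthogonality gives $\frac1n\sum_k(\sum_{i\in A}H_{ik})^2=|A|$ for every $A\subseteq B$. Hence
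$$\mathbb E_{j,k,s}\mathrm{KL}(P_0\|P_{j,k,s})=\frac{\varepsilon^2}{2K}\,\mathbb E_{P_0}\sum_{t,G}\frac{|G\cap B|}{|G|}\le\frac{\varepsilon^2nT}{2CK}=\frac1{32}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

In round $t$, the block's mean reward exceeds $n/2$ by
$$\varepsilon s\sum_{i\in B:\ \sigma_t(i)=j}H_{ik}\in[-\varepsilon n,\varepsilon n].$$
Under $P_0$, this quantity averages to zero over $s$. Under the true law, its average is therefore at most $\varepsilon n/4$. The optimal assignment gains $\varepsilon n/2$ on average. Summing over blocks and rounds, the regret is at least $\varepsilon mnT/4=\Omega(\sqrt{CKNTm})$. ∎
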